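# A Short Proof of Convergence for the Inexact Bregman Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabbadj proved that the inexact Bregman proximal gradient algorithm converges when the sum of the two terms of the objective is convex, even if the terms are not. We derive this theorem from a single telescoped inequality, used twice. The argument treats summable and relative errors together, and it needs neither a rate estimate nor a convergence lemma for quasi-Fejér sequences. It also allows nondecreasing stepsizes when the smooth term is not convex. We add direct proofs of well-posedness and of the convergence rates.

## 1. Introduction

Let $S\subset\mathbb R^d$ be open and convex. The problem studied here is

$$\Psi^*:=\inf\{\Psi(x):=f(x)+g(x):\ x\in\bar S\},\tag{1}$$

where $g$ is smooth and $\Psi$ is convex. The Bregman proximal gradient algorithm, also called NoLips [1], computes

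$$x^n=T_{\lambda_n}(x^{n-1}),\qquad T_\lambda(x):=\operatorname*{argmin}_{u\in\bar S}\Big\{f(u)+\langle\nabla g(x),u-x\rangle+\frac1\lambda D_h(u,x)\Big\}.\tag{2}$$

Here $h$ is a convex kernel and, for any $\phi:\bar S\to\mathbb R$ differentiable on $S$,

$$D_\phi(u,x):=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle,\qquad u\in\bar S,\ x\in S.\tag{3}$$

For $g=0$ this is the Bregman proximal algorithm. Its classical analysis is due to Chen and Teboulle [2], and Kiwiel [3] and Teboulle [4] allowed $\varepsilon$-subgradients in it.

Zhou, Liang, and Shen [5] observed that (2) is a Bregman proximal step for $\Psi$ with the kernel $h/\lambda_n-g$. Theirs is the simplest treatment of (2) that we know. Their result on the iterates concerns exact steps, a constant stepsize, and convex $f$ and $g$, and it refers to [2] for the argument.

Kernels that change with $n$ were studied by Nguyen [6], following Combettes and Vũ [7]. His convergence criteria require a solution in the interior of the domain. Other inexact versions of (2), with $f$ and $g$ both convex, appear in [8, 9].

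Kabbadj [10] proved a convergence theorem that allows errors, varying stepsizes, boundary solutions, and a nonconvex term. The only earlier proof of that theorem known to us is his own. This article gives a simpler one, which relies on no result from the works above.

A *solution* means a minimizer of $\Psi$ over $\bar S$. We write $v\in\partial_\varepsilon\Psi(x)$ if $\Psi(x)$ is finite and $\Psi(u)\ge\Psi(x)+\langle v,u-x\rangle-\varepsilon$ for all $u$.

## 2. Preliminary

We first recall the setting and the theorem of [10]. The conditions on $h:\bar S\to\mathbb R$ keep their labels from that paper.

- $H_1$: $h$ is continuously differentiable on $S$.
- $H_2$: $h$ is continuous and strictly convex on $\bar S$.
- $H_3$: $\{y\in S: D_h(u,y)\le r\}$ is bounded for all $u\in\bar S$ and $r\ge0$.
- $H_4$: $\{u\in\bar S: D_h(u,y)\le r\}$ is bounded for all $y\in S$ and $r\ge0$.
- $H_5$: if $y^j\in S$ and $y^j\to u$, then $D_h(u,y^j)\to0$.
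- $H_6$: if $y^j\in S$, $u\in\bar S$, and $D_h(u,y^j)\to0$, then $y^j\to u$.

In [10], the arguments of $D_h$ in $H_3$ are interchanged by a misprint. We state the standard condition, which is the one used there (see Example 2).

**Definition 1.** The kernel $h$ is a *Bregman function* if $H_1$–$H_6$ hold. It is *essentially smooth* if $\|\nabla h(y^j)\|\to\infty$ whenever $y^j\in S$ tends to a boundary point of $S$.

The following assumption holds throughout. It is implied by Assumptions 3 and 4 of [10].

**Assumption 1.**

(i) $h$ satisfies $H_1$ and $H_2$.

(ii) $g$ is continuous on $\bar S$ and continuously differentiable on $S$. Either $\nabla g$ extends continuously to $\bar S$, or $g$ is convex.

(iii) $\Psi:\mathbb R^d\to\,]-\infty,+\infty]$ is convex, lower semicontinuous, and finite at some point of $S$, and $\Psi^*>-\infty$.

(iv) $Lh-g$ is convex on $S$ for some $L>0$.

Put $h_n=h-\lambda_ng$. Starting from $x^0\in S$, the inexact algorithm produces points $x^n\in S$ and errors $\varepsilon_n\ge0$ such that

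$$\frac{\nabla h_n(x^{n-1})-\nabla h_n(x^n)}{\lambda_n}\in\partial_{\varepsilon_n}\Psi(x^n),\qquad n\ge1.\tag{4}$$

It is called *$\varepsilon$-NoLips* if, in addition, for a fixed $\sigma\in[0,1[$,

$$\lambda_n\varepsilon_n\le\sigma D_{h_n}(x^n,x^{n-1}).\tag{5}$$

The standing stepsize rule of [10, (50)–(51)] is

$$0<\lambda_1\le\lambda_2\le\cdots\le\bar\lambda<1/L,\tag{6}$$

with the further requirement that $\lambda_n$ be constant if $g$ is not convex.

**Theorem 1** ([10, Theorem 3]). *Let $h$ be an essentially smooth Bregman function, and suppose that (1) has a solution. Let $\{x^n\}$ satisfy (4) under this stepsize rule, with $\sum\lambda_n\varepsilon_n<\infty$. Suppose that either*

(i) *$\inf\lambda_n>0$, or*

(ii) *$\{\Psi(x^n)\}$ is nonincreasing and $\sum\lambda_n=\infty$.*

*Then $\Psi(x^n)\to\Psi^*$, and $\{x^n\}$ converges to a solution.*

Our proof consists of Lemma 1 and Theorem 3 below. The three-point identity and the device of testing at a cluster point are those of [2]. The kernel comes from [5], and decreasing distances and tail estimates appear in [6, 7]. Our contribution lies in two simplifications.

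(1) *The scaling.* Two consecutive kernels $h_n$ differ by a multiple of $g$, so comparing them requires the sign of $D_g$. The kernels $h_n/\lambda_n$ differ by a multiple of $h$, so (6) orders them whatever $g$ is.

(2) *One estimate for all conclusions.* We sum the one-step inequality from an arbitrary index, and count only the part of each error that the step does not absorb. The resulting estimate (14) gives convergence of the values, boundedness, and convergence of the iterates, under both error rules.

## 3. Main Results

Assume (6), and set

$$\phi_n:=\frac h{\lambda_n}-g,\qquad D_n:=D_{\phi_n}=\frac1{\lambda_n}D_h-D_g,\qquad c:=\frac1{\bar\lambda}-L>0.\tag{7}$$

The left side of (4) is then $\nabla\phi_n(x^{n-1})-\nabla\phi_n(x^n)$.

**Lemma 1.** *For $u\in\bar S$ and $x,y\in S$,*

$$\langle\nabla\phi_n(x)-\nabla\phi_n(y),\,y-u\rangle=D_n(u,x)-D_n(u,y)-D_n(y,x),\tag{8}$$

$$0\le cD_h(u,x)\le D_{n+1}(u,x)\le D_n(u,x).\tag{9}$$

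*If $H_5$ holds and $y^j\in S$, then*

$$y^j\to u\ \Longrightarrow\ D_1(u,y^j)\to0.\tag{10}$$

*Proof.* Expanding (3) gives (8). Convexity of $h$ and of $Lh-g$ gives $D_h\ge0$ and $D_g\le LD_h$, also for $u$ on the boundary by continuity. Since $1/\lambda_n$ is nonincreasing and at least $1/\bar\lambda$, (9) follows. For (10), we have $D_h(u,y^j)\to0$ by $H_5$. Also $D_g(u,y^j)\to0$, by continuity of $g$ and $\nabla g$ or, for convex $g$, because $0\le D_g\le LD_h$. ∎

The next result recovers [10, Theorem 2]. It shows that (4) and (5) can always be met. It is not used in the convergence proof.

**Theorem 2** (well-posedness). *Let $h$ be essentially smooth, $0<\lambda<1/L$, and $x\in S$. Then $T_\lambda(x)$ is a single point $z\in S$ and, with $\phi=h/\lambda-g$,*

$$\nabla\phi(x)-\nabla\phi(z)\in\partial_0\Psi(z).\tag{11}$$

*Proof.* We use Lemma 1 with $\lambda_n=\bar\lambda=\lambda$. Up to a constant, the function minimized in (2) is

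$$F:=\Psi+D_\phi(\cdot,x)\ge\Psi^*+cD_h(\cdot,x).$$

The convex function $D_h(\cdot,x)$ vanishes at $x$ and has a positive minimum on a small sphere about $x$, so it grows at least linearly outside that sphere. (This is the known redundancy of $H_4$ [11].) Being lower semicontinuous, $F$ therefore has a minimizer $z\in\bar S$.

Let $u\in\bar S$ with $\Psi(u)<\infty$. Suppose that $y=z+t(u-z)$ lies in $S$, where $0<t<1$. By (8), $G:=F-D_\phi(\cdot,y)$ is $\Psi$ plus an affine function, so it is convex. Moreover, $G(z)\le F(z)\le F(y)=G(y)$. As $y$ lies between $z$ and $u$, convexity forces $G(y)\le G(u)$. Hence

$$D_\phi(u,y)\le F(u)-F(z).\tag{12}$$

First take $u\in S$ with $\Psi(u)<\infty$. Then $y\in S$ for every $t\in\,]0,1[$, and $D_h(u,y)$ is bounded in $t$ by (9) and (12). For all $p$ in a small closed ball about $0$, the inequality $D_h(u+p,y)\ge0$ reads

$$\langle\nabla h(y),p\rangle\le D_h(u,y)+h(u+p)-h(u).$$

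Thus $\nabla h(y)$ stays bounded as $t\to0$, and essential smoothness gives $z\in S$.

Now $y\in S$ for every choice of $u$, and letting $t\to0$ in (12) yields $D_\phi(u,z)\le F(u)-F(z)$. This proves uniqueness, because $D_\phi(u,z)\ge cD_h(u,z)>0$ for $u\ne z$. By (8), it is also the subgradient inequality (11) for $u\in\bar S$. Since $\bar S$ is a neighborhood of $z$ and $\Psi$ is convex, that inequality holds for all $u$. ∎

We come to the main theorem. Define the *excess error*

$$e_n:=\max\{0,\ \varepsilon_n-D_n(x^n,x^{n-1})\}.$$

**Theorem 3** (global convergence). *Suppose that $H_3$, $H_5$, and $H_6$ hold and that (1) has a solution. Let $\{x^n\}$ satisfy (4) and (6), with $\sum e_n<\infty$. Then $\sum_{n\ge1}(\Psi(x^n)-\Psi^*)<\infty$, and $\{x^n\}$ converges to a solution.*

*Proof.* By (4) and (8), every $u\in\bar S$ with $\Psi(u)<\infty$ satisfies

$$\Psi(x^k)-\Psi(u)\le D_k(u,x^{k-1})-D_k(u,x^k)+\varepsilon_k-D_k(x^k,x^{k-1}).\tag{13}$$

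Let $u$ be a solution and let $0\le m<n$. Summing over $m<k\le n$ and telescoping by (9), we obtain

$$\boxed{\ \sum_{k=m+1}^{n}\big(\Psi(x^k)-\Psi^*\big)+c\,D_h(u,x^n)\ \le\ D_1(u,x^m)+\sum_{k>m}e_k.\ }\tag{14}$$

Every term on the left is nonnegative.

Take $m=0$. Then $\sum(\Psi(x^k)-\Psi^*)<\infty$, and $\{x^n\}$ is bounded by $H_3$. So a subsequence $\{x^{m_j}\}$ converges to some $x^*\in\bar S$, which is a solution by lower semicontinuity.

Take $u=x^*$ and $m=m_j$. Then

$$c\limsup_{n\to\infty}D_h(x^*,x^n)\le D_1(x^*,x^{m_j})+\sum_{k>m_j}e_k.$$

The right side tends to $0$ as $j\to\infty$, by (10). Hence $x^n\to x^*$ by $H_6$. ∎

*Proof of Theorem 1.* We have $e_n\le\varepsilon_n\le\lambda_n\varepsilon_n/\lambda_1$, so Theorem 3 applies. ∎

**Remark 1.** Alternatives (i) and (ii) of Theorem 1 were not needed, since (6) already implies (i). Alternative (ii) becomes relevant for *nonincreasing* stepsizes $0<\lambda_n\le\bar\lambda$, and the same proof covers these too.

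Put $w_n=(1/\lambda_n-L)^{-1}$, so that $\lambda_n\le w_n\le\lambda_n/(1-\bar\lambda L)$. Then $w_nD_n=D_h+w_n(LD_h-D_g)$ is nonincreasing in $n$ and at least $D_h$. Multiplying (13) by $w_k$ before summing gives, for every solution $u$,

$$\sum_{k=m+1}^{n}w_k\big(\Psi(x^k)-\Psi^*\big)+D_h(u,x^n)\le w_1D_1(u,x^m)+\sum_{k>m}w_k\varepsilon_k.$$

Suppose that $\sum\lambda_n\varepsilon_n<\infty$ and $\sum\lambda_n=\infty$. Taking $m=0$ shows that $\{x^n\}$ is bounded and $\liminf\Psi(x^n)=\Psi^*$. Choose a convergent subsequence along which the values tend to $\Psi^*$. The last step of the proof then shows that $\{x^n\}$ converges to a solution. Under (ii) the values are monotone, so they converge to $\Psi^*$.

Two examples show that the stepsize rule and the stated form of $H_3$ are genuine hypotheses of Theorem 1.

**Example 1** (the stepsize rule cannot be omitted). On $\mathbb R^2$ take
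$$h=\tfrac12\|x\|^2,\qquad g=\tfrac12(x_1+x_2)^2,\qquad \Psi=\tfrac12x_2^2,\qquad L=2.$$
Let $q_n=2$ for odd $n$ and $q_n=3$ for even $n$, and put $\lambda_n=1/(q_n+1)$. Define

$$x_2^n=\frac{(-1)^n}{n+1},\qquad x_1^0=0,\qquad x_1^n=x_1^{n-1}+\frac{x_2^n-x_2^{n-1}}{q_n}.$$

Since $\nabla\phi_n(x)=(q_nx_1-x_2,\ q_nx_2-x_1)$, the left side of (4) is $(0,v_n)$ with $v_n=O(1/n)$. So (4) holds with the summable errors $\varepsilon_n=\frac12(v_n-x_2^n)^2$, and both (i) and (ii) hold. Yet $x_1^{2j}-x_1^{2j-2}\le-1/(6j)$, so the sequence diverges.

**Example 2** ($H_4$ cannot replace $H_3$). On $\mathbb R$, the kernel $h=\sqrt{1+x^2}$ satisfies all of $H_1$–$H_6$ except $H_3$. Take $g=0$, $\Psi=\max\{-x,0\}$, $L=1/2$, and $\lambda_n=1$. The divergent sequence $x^n=n$ satisfies (4) with $\varepsilon_n=n\,(h'(n)-h'(n-1))=O(n^{-2})$.

## 4. Analysis of the ε-NoLips Algorithm

Condition (5) is a relative error criterion in the spirit of Solodov and Svaiter [12]. It says that $\varepsilon_n\le\sigma D_n(x^n,x^{n-1})$, so $e_n=0$. Theorem 3 therefore contains [10, Theorem 5] as well.

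**Corollary 1.** *Suppose that $H_3$, $H_5$, and $H_6$ hold and that (1) has a solution. Under (4)–(6), $\Psi(x^n)\to\Psi^*$ and $\{x^n\}$ converges to a solution. This remains true for $\sigma=1$.*

The rates follow from (13) by the summation familiar from [2, 13]. Put $t_k=\sum_{n\le k}\lambda_n$ and $\rho_k=\sum_{n\le k}t_n/\lambda_n$.

**Theorem 4** (rates). *Assume (4)–(6), with $g$ convex or $\lambda_n$ constant. Let $x^*$ be a solution and $R=D_{h_1}(x^*,x^0)$. Then, for $k\ge1$,*

$$\Psi(x^k)-\Psi^*\le\frac R{t_k},\qquad \min_{1\le n\le k}D_h(x^n,x^{n-1})\le\frac R{(1-\sigma)(1-\bar\lambda L)\rho_k}.$$

*Proof.* Set $\delta_n=\Psi(x^n)-\Psi^*$ and $s_n=D_n(x^n,x^{n-1})-\varepsilon_n$. By (5) and $D_g\le LD_h$,

$$s_n\ge(1-\sigma)(1-\bar\lambda L)\lambda_n^{-1}D_h(x^n,x^{n-1})\ge0.\tag{15}$$

For $n\ge2$, (13) with $u=x^{n-1}$ gives $\delta_n+s_n\le\delta_{n-1}$. Hence $\delta_k+\sum_{j=n}^ks_j\le\delta_n+s_n$ for $1\le n\le k$. Multiplying by $\lambda_n$ and summing gives the first inequality in

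$$t_k\delta_k+\sum_{j=1}^kt_js_j\ \le\ \sum_{n=1}^k\lambda_n(\delta_n+s_n)\ \le\ R.$$

The second is (13) with $u=x^*$, summed with weights $\lambda_n$. That sum telescopes because $\lambda_nD_n=D_h-\lambda_nD_g$ is nonnegative and nonincreasing in $n$. Both estimates now follow from (15). ∎

**Remark 2.** For convex $g$ we have $R\le D_h(x^*,x^0)$, which gives the bounds of [10, Theorem 4]. For nonconvex $g$, the orders $O(1/k)$ and $O(1/k^2)$ stated there hold, but the constant $D_h(x^*,x^0)$ does not.

To see this, take $h=\Psi=x^2/2$, $g=-5x^2/4$, $L=1/4$, $\lambda_n=2$, and $x^0=1$. An exact step gives $x^1=3/4$, and $\Psi(x^1)=9/32>1/4=D_h(0,x^0)/t_1$.

## 5. Application to Nonnegative Linear Inverse Problem

Let $A=(a_{ij})$ be a nonnegative matrix with nonzero rows $a_i$, and let $b_i>0$ and $\alpha>0$. The model treated in [1, 10] has $S=\,]0,\infty[^d$ and

$$f(x)=\alpha\|x\|_1,\qquad g(x)=\sum_i\Big(\langle a_i,x\rangle\log\frac{\langle a_i,x\rangle}{b_i}+b_i-\langle a_i,x\rangle\Big),$$

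with $0\log0=0$ and $g=+\infty$ outside $\bar S$. The kernel $h(x)=\sum_jx_j\log x_j$ is a standard essentially smooth Bregman function.

Here $\nabla g$ is unbounded near the origin, so $g$ is not continuously differentiable on $\bar S$, as Assumption 3 of [10] requires. Our Assumption 1(ii) does hold, because $g$ is convex. The Cauchy–Schwarz inequality gives

$$\langle\nabla^2g(x)p,p\rangle=\sum_i\frac{\langle a_i,p\rangle^2}{\langle a_i,x\rangle}\le\sum_{i,j}\frac{a_{ij}p_j^2}{x_j}\le L\,\langle\nabla^2h(x)p,p\rangle,\qquad L=\max_j\sum_ia_{ij},$$

which is the constant found in [1]. A solution exists because $\Psi\ge\alpha\|\cdot\|_1$. Theorems 2–4 therefore apply to this problem.

## 6. Conclusion

The convergence theorem of [10] follows from inequality (14), applied once at the starting point and once along a convergent subsequence. The following parts of the earlier arguments are no longer needed:

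(i) the monotonicity and rate estimates for the values, through which the proofs in [2, 5] and case (ii) of [10] pass;

(ii) the convergence lemma for sequences with $a_{n+1}\le a_n+\varepsilon_n$, used in [6, 8, 10];

(iii) the separate stepsize rules for convex and nonconvex $g$, and the two cases of Theorem 1;

(iv) the repeated conversions between $D_{h_n}$ and $D_h$ in [10, (72)–(78)], one of which, (73), presupposes $D_g\ge0$;

(v) the proof that relative errors are summable;

(vi) for well-posedness, the subdifferential sum rule and the Legendre property of $h-\lambda g$.

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, no. 2, pp. 330–348, 2017.

[2] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, no. 3, pp. 538–543, 1993.

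[3] K. C. Kiwiel, "Proximal minimization methods with generalized Bregman functions," *SIAM Journal on Control and Optimization*, vol. 35, no. 4, pp. 1142–1168, 1997.

[4] M. Teboulle, "Convergence of proximal-like algorithms," *SIAM Journal on Optimization*, vol. 7, no. 4, pp. 1069–1083, 1997.

[5] Y. Zhou, Y. Liang, and L. Shen, "A simple convergence analysis of Bregman proximal gradient algorithm," arXiv:1503.05601.

[6] Q. V. Nguyen, "Variable quasi-Bregman monotone sequences," arXiv:1505.04460.

[7] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," arXiv:1206.5705.

[8] L. Yang and K.-C. Toh, "An inexact Bregman proximal gradient method and its inertial variant," arXiv:2109.05690.

[9] S. Wang, J. Fadili, and P. Ochs, "Efficient Bregman proximal calculus and its applications," arXiv:2612.42052.

[10] S. Kabbadj, "Inexact version of Bregman proximal gradient algorithm," *Abstract and Applied Analysis*, vol. 2020, Article ID 1963980, 2020.

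[11] J. Eckstein, "Approximate iterations in Bregman-function-based proximal algorithms," *Mathematical Programming*, vol. 83, pp. 113–123, 1998.

[12] M. V. Solodov and B. F. Svaiter, "An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions," *Mathematics of Operations Research*, vol. 25, no. 2, pp. 214–230, 2000.

[13] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, no. 2, pp. 403–419, 1991.
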